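# Asymptotically Efficient Two-Point Zeroth-Order Optimization: Exact Constants and Polynomial Gradient Estimators

Claude

*Autonomous unpublished manuscript*

## Abstract

In this paper, we determine the local asymptotic minimax risk of smooth, strongly convex stochastic optimization when each sampled loss can be evaluated at only two points. With gradient access, this constant depends on the Hessian and the noise covariance, and iterate averaging attains it. With two function values, it also depends on how many moments of the gradient noise are controlled. With $p$ moments, it equals the infimum of the variance over unbiased gradient estimators that are polynomials of degree $\lfloor p/2\rfloor$ in the finite difference. We prove the lower bound for all adaptive algorithms and give a matching algorithm. For $p<4$, the constant has a closed form, and we identify a law of search directions that makes the Kiefer–Wolfowitz estimator efficient. For $p\ge4$ and for bounded noise, we give a necessary and sufficient condition for that estimator to remain efficient. When the condition fails, polynomial estimators improve on every law of search directions, by a factor that can equal the dimension.

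## 1 Introduction

*Two-point zeroth-order methods* replace a stochastic gradient by two evaluations of the same random loss. They are used in simulation optimization, bandit learning (Agarwal et al., 2010), and language model fine-tuning (Malladi et al., 2023). We study the problem

$$\min_{x}\ f(x):=\mathbb E F(x;\xi),\qquad x\in\mathbb R^d. \tag{1}$$

In each of $n$ rounds, a fresh sample $\xi$ is drawn, and the algorithm observes $F(\cdot\,;\xi)$ at two points of its choice. The usual method, descending from Kiefer & Wolfowitz (1952) and Spall (1992), runs stochastic gradient descent with

$$\frac{F(x+hv;\xi)-F(x;\xi)}{h}\,v,\qquad \mathbb E vv^\top=I. \tag{2}$$

Let $x^*$ be the minimizer and $H=\nabla^2f(x^*)$. Let $P$ and $S$ be the law and covariance of the noise $g=\nabla F(x^*;\xi)$. With gradient access, averaging gives the asymptotic covariance $H^{-1}SH^{-1}$ (Polyak & Juditsky, 1992), and this is locally minimax (Duchi & Ruan, 2021).

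The two-point theory is less complete. Worst-case rates are known up to constants (Duchi et al., 2015; Shamir, 2017). Chen et al. (2024) proved that averaging with Eq. (2) gives the asymptotic covariance

$$H^{-1}\,\mathbb E[vv^\top Svv^\top]\,H^{-1}, \tag{3}$$

and studied how the law of $v$ affects it. That analysis compares members of one family of algorithms. To our knowledge, the following question has remained open:

> *Q1: What is the best asymptotic risk that any two-point algorithm can guarantee near a given Hessian and noise law?*

**Contribution 1**: We determine this constant for every moment order $p\in[2,\infty]$. It is the value $V_k$, with $k=\lfloor p/2\rfloor$, of a variance minimization over directions and degree-$k$ polynomials. The lower bound converts a dual solution of this problem into a family of noise laws by inverting a Radon transform. The decay of the inverse transform explains why the constant changes only at even values of $p$.

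**Contribution 2**: We give an algorithm that attains $V_k$ without knowing $H$ or $P$. This adaptive guarantee needs a nondegeneracy condition when $p$ is an even integer, and no additional condition otherwise.

The exact constant lets us assess the classical estimator:

> *Q2: Can Eq. (2) always be made efficient by choosing the law of $v$?*

**Contribution 3**: Suppose $S\succ0$. The answer is yes for $p<4$, and we give an optimal law explicitly. In general, the answer is yes exactly when the polynomial $v^\top Sv$ divides $\mathbb E\langle v,g\rangle^a$ for all $3\le a\le k+1$. The gain from nonlinear estimators can be a factor of $d$. On finite-sum problems, our algorithm attains the Polyak–Juditsky constant without observing which summand was sampled.

### 1.1 Paper Structure

Section 2 defines the efficiency bound and states the minimax theorem. Section 3 gives the algorithm. Section 4 compares linear and polynomial estimators, and Section 5 works out examples. The appendices contain related work and complete proofs.

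## 2 The Derivation of the Efficiency Bound

Queries and outputs lie in $\mathcal X=\{x:\|x\|\le2\}$. Algorithms may be randomized, and every query may depend on all earlier answers, including the first answer of the same round. Fix $p\in[2,\infty]$ and $0<\mu\le L$.

**Assumption 2.1** (Regularity). *Each $F(\cdot\,;\xi)$ is continuously differentiable on $\mathcal X$, $\nabla f=\mathbb E\nabla F$, and:*

*(a) $\|\nabla F(x;\xi)-\nabla F(x';\xi)\|_{L^p}\le L\|x-x'\|$ for all $x,x'\in\mathcal X$.*

*(b) $f$ is $\mu$-strongly convex, its Hessian is $L$-Lipschitz, and $\|x^*\|\le1$.*

*(c) $g\in L^p$. If $p=\infty$, then $\|g\|\le G$ almost surely for a fixed $G>0$.*

The loss is either $\ell(x)=(x-x^*)^\top W(x-x^*)$ for a given $W\succ0$, or $\ell(x)=2(f(x)-f(x^*))$. In the second case, set $W=H$. Define

$$A=W^{1/2}H^{-1},\qquad \Sigma=ASA^\top .$$

The Polyak–Juditsky constant is $\operatorname{tr}\Sigma$, while Eq. (3) gives $\mathbb E[\|Av\|^2\,v^\top Sv]$.

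A *center* is the pair $(H,P)$ of a problem satisfying Assumption 2.1. Note that $P$ has mean zero. Its neighborhood $\mathcal N_\varepsilon$ consists of all problems satisfying the assumption whose pair $(H',P')$ obeys

$$\|H'-H\|\le\varepsilon,\qquad \mathcal W(P',P)\le\varepsilon .$$

Here $\mathcal W$ is the Wasserstein distance of order $p$, or of order $2$ when $p=\infty$.

**Definition 2.2** (Polynomial Rules). *A rule of degree $k$ is a finite list $\pi=(w_j,v_j,\psi_j)_j$ of positive weights summing to one, unit vectors, and polynomials $\psi_j:\mathbb R\to\mathbb R^d$ of degree at most $k$, such that*

$$\sum_j w_j\,\psi_j(\langle v_j,z\rangle)=z\qquad\text{for every }z\in\mathbb R^d. \tag{4}$$

To use a rule, draw $j$ with probability $w_j$ and apply $\psi_j$ to the finite difference along $v_j$. As the difference step vanishes, Eq. (4) makes this estimator unbiased whatever the gradient is. Define

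$$R(\pi;A,P)=\sum_jw_j\,\mathbb E_P\|A\psi_j(\langle v_j,g\rangle)\|^2,\qquad V_k=\inf_{\pi\text{ of degree }k}R(\pi;A,P), \tag{5}$$

and $V_\infty=\inf_kV_k$. For finite $k$, the value $V_k$ depends on $P$ only through its moments of order at most $2k$.

**Theorem 2.3.** *Let $k=\lfloor p/2\rfloor$, with $k=\infty$ if $p=\infty$. At every center,*

$$\lim_{\varepsilon\downarrow0}\ \liminf_{n\to\infty}\ \inf_{\hat x_n}\ \sup_{\mathcal N_\varepsilon}\ n\,\mathbb E\,\ell(\hat x_n)=V_k,$$

*where the infimum is over all $n$-round two-point algorithms. The same holds with $\limsup$ in place of $\liminf$.*

*Proof.* The lower bound is proved in Appendix B.1. The upper bound follows from Theorem 3.1(a) by taking the infimum over rules. □

The lower bound rests on the next two statements. Let $\mathcal Z_k$ be the space of polynomial maps $\mathbb R^d\to\mathbb R^d$ of degree at most $k$. We do not identify polynomials that agree $P$-almost surely. A *ridge map* has the form $z\mapsto\psi(\langle v,z\rangle)$. A *certificate* is a linear functional $\Lambda$ on $\mathcal Z_k$ such that

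$$|\Lambda(\phi)|\le\|\phi\|_{L^2(P)}\qquad\text{for every ridge map }\phi\in\mathcal Z_k.$$

We also write $A$ for the map $z\mapsto Az$.

**Lemma 2.4** (Duality). *With the infimum over finite sums of ridge maps in $\mathcal Z_k$,*

$$\sqrt{V_k}=\inf\Big\{\sum_j\|\phi_j\|_{L^2(P)}:\sum_j\phi_j=A\Big\}=\max_{\text{certificates }\Lambda}\Lambda(A).$$

**Proposition 2.5** (Least Favorable Noise). *Let $k$ be as in Theorem 2.3 and let $\varepsilon,\eta>0$. There are a centered law $Q$ with a density and a bounded measurable map $s:\mathbb R^d\to\mathbb R^d$ such that $\mathcal W(Q,P)<\varepsilon$ and, for $z\sim Q$,*

$$\mathbb E s(z)=0,\qquad \mathbb E\langle s(z),Az\rangle\ge\sqrt{V_k}-\eta,\qquad \sup_{\|v\|=1}\big\|\mathbb E[s(z)\mid\langle v,z\rangle]\big\|_{L^2}\le1+\eta.$$

*If $p=\infty$, then $Q$ is supported in a centered ball of radius less than $G$.*

*Proof.* See Appendix B.2 for the lemma and Appendix B.3 for the proposition. □

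*Remark* (The Moment Thresholds). A degree-$k$ certificate yields a signed perturbation of the noise density with tails $O(\|z\|^{-d-k-1})$. This perturbation has finite Fisher information relative to a density with tails $\|z\|^{-d-\alpha}$ whenever $\alpha<2k+2$. If $p<2k+2$, every neighborhood contains such a density. Once $p\ge2k+2$, rules of degree $k+1$ have finite variance and become available.

## 3 An Asymptotically Efficient Algorithm

For a unit vector $v$, one round produces

$$D(x,v)=n\,[F(x+v/n;\xi)-F(x;\xi)].$$

Write $D(x)=(D(x,e_i))_{i\le d}$, which takes $d$ rounds. Set $n_1=\lceil n^{4/5}\rceil$. To *boost* an estimate means to take the coordinatewise median of $\lceil\log^2n\rceil$ independent copies.

For a rule with $\psi_j(y)=\sum_ac_{ja}y^a$, define its size by $|\pi|^2=\sum_{j,a}w_j\|c_{ja}\|^2$. Let $\mathsf m$ be the vector of mixed moments of $P$ of order at most $2k$. On degree-$k$ rules, $R$ is bilinear in $(A^\top A,\mathsf m)$, so we also write it as $R(\pi;A,\mathsf m)$.

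These bilinear forms lie in a finite-dimensional space. We can therefore fix a sequence of rules $\pi_1,\pi_2,\ldots$ such that, for each finite $k$, the forms of its degree-$k$ members are dense among the forms of all degree-$k$ rules. Let $\pi_1$ be uniform coordinate sampling, so that $|\pi_1|=d$. Define

$$\Pi_{n,k}=\{\pi_i:\ i\le n,\ \deg\pi_i\le k,\ |\pi_i|^2\le d^2+\log n\}.$$

Finally, fix a finite set $\mathcal U_k$ of unit vectors such that the powers $\langle u,\cdot\rangle^a$, with $u\in\mathcal U_k$ and $a\le2k$, span the polynomials of degree at most $2k$.

---

**Algorithm 1:** One Newton step with a learned polynomial rule

**Input:** The budget $n$ and a finite degree $k$

1. **Locate.** Run $n_1$ steps of $x_{t+1}=\operatorname{Proj}(x_t-D(x_t)/(\mu t))$ from $x_1=0$, projecting onto the unit ball. Boost the final iterate and project it to obtain $\bar x$.
2. **Estimate the Hessian.** Estimate the gradients at $\bar x$ and at each $\bar x+n^{-1/5}e_i$ by boosting averages of $n_1$ copies of $D(\cdot)$. Form the matrix of difference quotients, symmetrize it, and raise eigenvalues below $\mu$ to $\mu$. Call it $\hat H$, and let $\hat A$ be the corresponding value of $A$.
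3. **Select a rule.** For each $u\in\mathcal U_k$, draw $n_1$ copies of $D(\bar x,u)$ and clip them to $[-b_n,b_n]$, where $b_n=n^{1/(20k)}$. Combine their empirical moments linearly to obtain $\hat{\mathsf m}$. Choose $\pi\in\Pi_{n,k}$ minimizing $R(\pi;\hat A,\hat{\mathsf m})$.
4. **Correct.** In each remaining round, draw $j$ with probability $w_j$ and compute $Z=\psi_j(D(\bar x,v_j))$. With $\bar Z$ the average, set $\tilde x=\bar x-\hat H^{-1}\bar Z$.

**Output:** $\hat x_n=\tilde x$ if $\|\tilde x-\bar x\|\le n^{-1/5}$, and $\hat x_n=\bar x$ otherwise

---

**Theorem 3.1.** *Let $k$ be as in Theorem 2.3, and write*

$$\mathcal R=\lim_{\varepsilon\downarrow0}\limsup_{n\to\infty}\sup_{\mathcal N_\varepsilon}n\,\mathbb E\,\ell(\hat x_n).$$

*(a) If Step 3 is replaced by a fixed rule $\pi_0$ of degree $k$, then $\mathcal R\le R(\pi_0;A,P)$ at every center.*

*(b) If $2k<p<\infty$, then Algorithm 1 has $\mathcal R\le V_k$ at every center. If $p=\infty$, it has $\mathcal R\le V_\infty$ at every center when run with a sufficiently slowly increasing degree $k_n$, which does not depend on the center.*

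*(c) If $p=2k<\infty$, then Algorithm 1 has $\mathcal R\le V_k$ at every center for which each one-dimensional projection of $P$ has more than $k$ support points.*

*Proof.* Steps 1–3 use $o(n)$ rounds. By Eq. (4), errors in the estimated moments affect the choice of rule but not its unbiasedness. Appendix C bounds the resulting risk. □

*Remark.* The condition in (c) holds whenever $P$ has a density. For $p=2$, it is the condition $S\succ0$. By Theorem 2.3, equality holds in (b) and (c).

## 4 Linear and Polynomial Estimators

### 4.1 The Optimal Search Directions

**Theorem 4.1.** *For every finite $k$ with $2k\le p$,*

$$V_1=(\operatorname{tr}\Sigma^{1/2})^2,\qquad \max\{\operatorname{tr}\Sigma,\ V_1/k\}\le V_k\le V_1.$$

*Every law with $\mathbb Evv^\top=I$ satisfies $\mathbb E[\|Av\|^2v^\top Sv]\ge V_1$. If $S\succ0$, the following law attains equality. Let $(\nu_j,u_j)$ be orthonormal eigenpairs of*

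$$M=S^{-1/2}\big(S^{1/2}A^\top AS^{1/2}\big)^{1/2}S^{-1/2},$$

*and take $v=u_j/\sqrt{w_j}$ with probability $w_j=\nu_j\,u_j^\top Su_j/\operatorname{tr}(MS)$.*

*Proof.* See Appendix D.1. □

For $p<4$ and $\Sigma\neq0$, the exact cost of replacing gradients by two function values is therefore the factor $(\operatorname{tr}\Sigma^{1/2})^2/\operatorname{tr}\Sigma$, which lies between $1$ and $d$.

### 4.2 The Gain from Higher Degrees

**Theorem 4.2.** *Let $1\le k\le\infty$ with $2k\le p$, and define $m_a(v)=\mathbb E_P\langle v,g\rangle^a$.*

*(a) If $S\succ0$, then $V_k=V_1$ if and only if $v^\top Sv$ divides $m_a(v)$ for every integer $3\le a\le k+1$.*

*(b) If $P$ is supported on finitely many points, at most $k+1$ in number, then $V_k=\operatorname{tr}\Sigma$.*

*Proof.* See Appendix D.2. □

Combining part (b) with Theorem 3.1(b) gives the following consequence.

**Corollary 4.3.** *Suppose that Assumption 2.1 holds with $p=\infty$ and that $\xi$ takes finitely many values. Then Algorithm 1, run with the degrees $k_n$, satisfies $\limsup_n n\,\mathbb E\ell(\hat x_n)\le\operatorname{tr}\Sigma$. It needs neither the number of values nor the identity of the sampled value.*

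## 5 Examples

**Gaussian least squares.** Take centered Gaussian covariates with covariance $H$, independent centered label noise in $L^p$ with variance $\sigma^2>0$, a finite $p$, and $W=H$. Then $S=\sigma^2H$, and each $m_a(v)$ is zero or a multiple of a power of $v^\top Hv$. Hence $V_k=\sigma^2d^2$. Directions uniform on the sphere of radius $\sqrt d$ give

$$\frac{d\sigma^2}{d+2}\big(\operatorname{tr}H\operatorname{tr}H^{-1}+2d\big),$$

which is unbounded as the condition number grows.

**An explicit quadratic rule.** Let $d=2$, $A=I$, and let $P$ be uniform on $u_0=(1,0)$ and $u_{1,2}=(-1/2,\pm\sqrt3/2)$. With $\omega(y)=(y-1)(2y+1)$, every $z\in\mathbb R^2$ satisfies

$$z=(1-2z_2^2,\ z_2)+\tfrac13\big[2\omega(\langle u_1,z\rangle)+2\omega(\langle u_2,z\rangle)-\omega(\langle u_0,z\rangle)\big]e_1 .$$

The three correction terms vanish on the support of $P$, so their directions can be sampled rarely. Thus $V_2=1$, whereas $V_1=2$.

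More generally, let $A=I$ and let $P$ be uniform on the vertices of a regular simplex with $S=I$. Then $V_d=d$ and $V_1=d^2$. The risk of a fixed rule is continuous in the moments, so nearly the same gain holds for nearby laws with smooth densities.

**Independent noise coordinates.** Let $d\ge3$, and let the coordinates of $g$ be independent with positive variances. Then $V_k=V_1$ exactly when all their cumulants of orders $3,\ldots,k+1$ vanish (Appendix D.3). In particular, if such noise is bounded and $p=\infty$, no law of directions makes Eq. (3) efficient.

## 6 Conclusion

We have identified the two-point counterpart of the Polyak–Juditsky efficiency bound and an algorithm that attains it. Below four moments, choosing the search directions is enough. From four moments onward, polynomial functions of the finite difference can reduce the risk further, and degree $\lfloor p/2\rfloor$ captures all the available improvement.

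# Appendix

## A Related Works

**Zeroth-Order Optimization.** The closest work is Chen et al. (2024), described in Section 1. Sadegh & Spall (1998) optimize the perturbation law within simultaneous perturbation methods. Eq. (5) minimizes variance over the direction law under an unbiasedness constraint, a formulation that Ma & Huang (2025) use for Eq. (2) at a fixed gradient. When each evaluation carries independent noise, the problem is different. For that model, Yu et al. (2023) find Hessian-dependent constants for quadratics, and Zhang et al. (2026) find sharp rates for highly smooth objectives.

**Estimation from Projections.** Our lower bound reduces to random coefficient regression with an adaptive design. Beran & Hall (1992) use higher moments to estimate coefficient laws in random coefficient regression. Conditional expectations of scores are standard in models with information loss (van der Vaart, 1991). Adding mean-zero terms to an inverse-probability estimator is the augmentation principle of Robins et al. (1994).

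**Techniques.** The local minimax formulation follows Hájek (1972), and Appendix B.1 uses the van Trees argument (Gill & Levit, 1995). Lemma 2.4 is a duality of the kind introduced by Elfving (1952). The relation between moment conditions and the decay of an inverse Radon transform is due to Solmon (1987); we prove the case we need. The basis in Theorem 4.1 is the fidelity-attaining measurement of Fuchs & Caves (1995). Algorithm 1 combines the classical one-step estimator with median boosting (Nemirovski & Yudin, 1983).

## B Derivation of the Lower Bound

### B.1 Proof of the Lower Bound in Theorem 2.3

*Proof.* We may assume $V_k>0$. Fix $\varepsilon>0$ and $0<\eta<\min\{1,\sqrt{V_k}\}$, and take $Q,s$ from Proposition 2.5. For $\theta\in[-r,r]^d$, define

$$dQ_\theta=(1+\langle\theta,s\rangle)\,dQ,\qquad J=\mathbb E_Q[z\,s(z)^\top].$$

Choose $r$ small enough that $|\langle\theta,s\rangle|\le\eta$. Then $Q_\theta$ is a probability law with mean $J\theta$. Consider

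$$F(x;z,\zeta)=\tfrac12x^\top Hx+\langle z,x\rangle+\sigma\zeta,\qquad z\sim Q_\theta,\quad\zeta\sim\mathcal N(0,1),$$

with $z$ and $\zeta$ independent. The minimizer is $-H^{-1}J\theta$, and the gradient there is $z-J\theta$. Its law tends to $Q$ in $\mathcal W$ as $\theta\to0$. After decreasing $r$, all these problems belong to $\mathcal N_\varepsilon$, for every $\sigma$. If $p=\infty$, this uses that the support radius of $Q$ is less than $G$.

**Reduction to one projection per round.** Modify the oracle so that it answers the first query $x$ with $\sigma\zeta$, and the second query $x'$ with $\sigma\zeta+F(x';z,\zeta)-F(x;z,\zeta)$.

Given the past and $z$, the original and modified first answers are Gaussian with variance $\sigma^2$. Their means differ by at most $2L+2\|z\|$. Given also the first answer, the second answer is computed in the same way by both oracles. The transcript laws therefore differ by $O(n/\sigma)$ in total variation, uniformly in $\theta$ and in the algorithm.

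The loss is bounded on $\mathcal X$, and we may let $\sigma\to\infty$ for each $n$. It thus suffices to bound the risk of algorithms that observe only

$$y_t=\langle v_t,z_t\rangle,$$

where the unit vector $v_t$ depends on earlier observations and independent randomness.

**The information bound.** Let $s_v(y)=\mathbb E_Q[s(z)\mid\langle v,z\rangle=y]$. The likelihood of the transcript relative to $\theta=0$ is

$$\mathcal L(\theta)=\prod_{t=1}^n\big(1+\langle\theta,s_{v_t}(y_t)\rangle\big).$$

Under $\theta$, the summands of $\nabla\log\mathcal L$ have conditional mean $\mathbb E_Qs=0$. Their conditional second moments are

$$\mathbb E_Q\frac{\|s_{v_t}\|^2}{1+\langle\theta,s_{v_t}\rangle}\le\frac{(1+\eta)^2}{1-\eta}.$$

Draw $\theta$ from the density $\kappa(\theta)\propto\prod_i(r^2-\theta_i^2)^2$ on $[-r,r]^d$. It vanishes on the boundary and has $I_\kappa=\mathbb E\|\nabla\log\kappa\|^2<\infty$. By orthogonality,

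$$\mathbb E\|\nabla\log(\kappa\mathcal L)\|^2\le I_\kappa+\frac{n(1+\eta)^2}{1-\eta}.$$

With $U=-W^{1/2}\hat x_n$, both losses equal $\|U-AJ\theta\|^2$. Integration by parts in $\theta$ gives

$$\mathbb E\big\langle U-AJ\theta,\ \nabla\log(\kappa\mathcal L)\big\rangle=\operatorname{tr}(AJ)\ge\sqrt{V_k}-\eta .$$

By Cauchy–Schwarz, every algorithm satisfies

$$\sup_{\mathcal N_\varepsilon}\mathbb E\ell(\hat x_n)\ge\frac{(\sqrt{V_k}-\eta)^2}{I_\kappa+n(1+\eta)^2/(1-\eta)}.$$

Multiply by $n$, let $n\to\infty$, and then let $\eta\downarrow0$. □

### B.2 Proof of Lemma 2.4

*Proof.* Powers of linear forms span all polynomials, so ridge maps span $\mathcal Z_k$. Hence

$$\mathsf N(\Psi)=\inf\Big\{\sum_j\|\phi_j\|_{L^2(P)}:\sum_j\phi_j=\Psi\Big\}$$

is a finite seminorm. Certificates are exactly the linear functionals dominated by $\mathsf N$. The Hahn–Banach theorem gives $\mathsf N(A)=\max_\Lambda\Lambda(A)$.

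A rule gives the decomposition $\phi_j=w_jA\psi_j(\langle v_j,\cdot\rangle)$, and Cauchy–Schwarz gives $\mathsf N(A)^2\le R(\pi;A,P)$.

Conversely, take a decomposition of $A$ and $\eta>0$. Choose $w_j\propto\|\phi_j\|_{L^2(P)}+\eta$ and $\psi_j(\langle v_j,\cdot\rangle)=A^{-1}\phi_j/w_j$. This is a rule with

$$R=\sum_j\frac{\|\phi_j\|_{L^2(P)}^2}{w_j}\le\Big(\sum_j\big(\|\phi_j\|_{L^2(P)}+\eta\big)\Big)^2.$$

Letting $\eta\downarrow0$ proves $V_k\le\mathsf N(A)^2$. □

### B.3 Proof of Proposition 2.5

*Proof.* Multiplying $g$ by $c>0$ multiplies $V_k$ by $c^2$. If $p=\infty$, we may therefore take $c$ close to one and assume that $P$ has support radius $G_0<G$.

Take a certificate with $\Lambda(A)=\sqrt{V_k}$, and choose $\beta\in(0,1)$ with $(1-\beta)^{-1}\le1+\eta/2$. Let $P_0,P_1,\lambda,q_v$ be given by Lemma B.1 below. Set

$$Q=(1-\beta')P_0+\beta'P_1,$$

where $0<\beta'\le\beta$ is small enough that $\mathcal W(Q,P)<\varepsilon$. Let $s_0$ be $\lambda$ divided by the density of $Q$.

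Property (i) gives $s_0\in L^2(Q)$, and property (ii) gives $\mathbb E_Q\langle s_0,Az\rangle=\sqrt{V_k}$. Write $P_{0,v}$ and $Q_v$ for the projected laws. By property (iii),

$$\mathbb E_Q[s_0\mid\langle v,z\rangle]=q_v\,\frac{dP_{0,v}}{dQ_v}.$$

Since $dP_{0,v}/dQ_v\le(1-\beta)^{-1}$, this function has $L^2(Q_v)$ norm at most $(1-\beta)^{-1}$.

Approximate $s_0$ in $L^2(Q)$ by a bounded map. Conditional expectation is a contraction, so the approximation is uniform in $v$. Finally, subtract the mean. This does not increase the norm of any conditional expectation. It also preserves the correlation with $Az$, because $Q$ is centered. □

### B.4 Supporting Lemma

**Lemma B.1.** *Let $k$ be as in Theorem 2.3, let $\Lambda$ be a certificate, and let $\varepsilon>0$ and $\beta\in(0,1)$. If $p=\infty$, assume that $P$ has support radius $G_0<G$.*

*There are centered laws $P_0,P_1$ with densities $\rho_0,\rho_1$ and $\mathcal W(P_0,P)<\varepsilon/2$. Both have finite $p$-th moments, or support radii less than $G$ if $p=\infty$. There is also an integrable map $\lambda:\mathbb R^d\to\mathbb R^d$ such that:*

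*(i) $\lambda$ vanishes where $\rho_1$ does, and $\int\|\lambda\|^2/\rho_1<\infty$.*

*(ii) $\int\langle Az,\lambda(z)\rangle\,dz=\Lambda(A)$.*

*(iii) For each unit vector $v$, the image of $\lambda(z)\,dz$ under $z\mapsto\langle v,z\rangle$ is $q_v\,dP_{0,v}$, where $\int\|q_v\|^2dP_{0,v}\le(1-\beta)^{-1}$.*

*Proof.* For integers $0\le a\le k$, define

$$T_a(t)=\big(\Lambda(e_j\langle t,\cdot\rangle^a)\big)_{j\le d}.$$

This is a vector of homogeneous polynomials of degree $a$ in $t$. Our Fourier transform uses the kernel $e^{\mathrm i\langle t,z\rangle}$.

**Case 1: $p<\infty$.**

*Smoothing.* Mix $P$ with a standard Gaussian, using a small weight no larger than $\beta$. On polynomials of degree at most $k$, the Gram matrix of the mixture exceeds $(1-\beta)$ times that of $P$ by a positive definite matrix.

Approximate the mixture in $\mathcal W$ by a centered finite mixture $P_0=\sum_l\gamma_l\,\mathcal N(z_l,\sigma_0^2I)$ with $\sigma_0>0$. Since $2k\le p$, the Gram matrices converge. We can thus ensure $\mathcal W(P_0,P)<\varepsilon/2$ and

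$$\|\phi\|_{L^2(P_0)}^2\ge(1-\beta)\|\phi\|_{L^2(P)}^2\qquad(\phi\in\mathcal Z_k).$$

*Prescribing the projections.* For each unit $v$, the Riesz representation theorem gives a unique polynomial $q_v:\mathbb R\to\mathbb R^d$ of degree at most $k$ such that

$$\Lambda\big(\psi(\langle v,\cdot\rangle)\big)=\int\langle\psi,q_v\rangle\,dP_{0,v}\qquad(\deg\psi\le k). \tag{6}$$

Its squared norm is at most $(1-\beta)^{-1}$. Its coefficients are smooth in $v$, because the moment matrix of $P_{0,v}$ is smooth and invertible. Uniqueness gives $q_{-v}(y)=q_v(-y)$. Define

$$\Gamma(\tau,v)=\int e^{\mathrm i\tau y}q_v(y)\,dP_{0,v}(y)=q_v(-\mathrm i\partial_\tau)\sum_l\gamma_l\,e^{\mathrm i\tau\langle v,z_l\rangle-\sigma_0^2\tau^2/2}.$$

This function is smooth, and all its derivatives decrease rapidly in $\tau$. Moreover, $\Gamma(-\tau,-v)=\Gamma(\tau,v)$ and $\Gamma(0,v)=T_0$. Hence $\Phi(\tau v)=\Gamma(\tau,v)$ defines a continuous integrable function on $\mathbb R^d$.

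By Eq. (6), $\partial_\tau^a\Gamma(0,v)=\mathrm i^aT_a(v)$ for $a\le k$. Taylor's formula gives

$$\Phi(t)=T(t)+\|t\|^{k+1}\Theta(\|t\|,t/\|t\|),\qquad T=\sum_{a\le k}\frac{\mathrm i^aT_a}{a!},$$

where $T$ is a polynomial and $\Theta$ is smooth. Thus every derivative of $\Phi-T$ of order $b$ is $O(\|t\|^{k+1-b})$ on $0<\|t\|\le2$.

*Inversion.* Let $\lambda$ be the inverse Fourier transform of $\Phi$. It is real, since $\Phi(-t)=\overline{\Phi(t)}$. Choose a smooth cutoff $\chi$ equal to one on the unit ball and zero outside the ball of radius two. Then

$$\Phi(t)=\big[(1-\chi)\Phi+\chi T\big](t)+\sum_{j\ge0}\big(\chi(2^jt)-\chi(2^{j+1}t)\big)(\Phi-T)(t).$$

The first term is a Schwartz function. The $j$-th summand is supported on a set of volume $O(2^{-jd})$, and its derivatives of order $b$ are $O(2^{-j(k+1-b)})$. Integration by parts bounds its inverse transform by

$$C\,2^{-j(d+k+1)}\big(1+2^{-j}\|z\|\big)^{-(d+k+2)}.$$

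Summing separately over $2^j\le\|z\|$ and $2^j>\|z\|$ yields

$$\|\lambda(z)\|\le C(1+\|z\|)^{-d-k-1}. \tag{7}$$

In particular, $\lambda$ and $\|z\|\lambda(z)$ are integrable. The projection of $\lambda$ along $v$ has Fourier transform $\Gamma(\cdot,v)$, which proves (iii). Applying Eq. (6) to the ridge maps $z\mapsto z_jAe_j$ and summing proves (ii).

Choose $\alpha\in(p,2k+2)$ and $\rho_1(z)\propto(1+\|z\|)^{-d-\alpha}$. Its $p$-th moment is finite. By Eq. (7), the integrand in (i) is $O((1+\|z\|)^{-d-(2k+2-\alpha)})$, which is integrable.

**Case 2: $p=\infty$.** We use two classical results.

- *Paley–Wiener theorem* (Stein & Weiss, 1971, Chapter III, §4). An entire function of exponential type that is square integrable on $\mathbb R^d$ is the Fourier transform of a compactly supported function.
- *Support theorem* (Helgason, 1999, Chapter I, Theorem 2.6). Suppose a continuous compactly supported function integrates to zero over every hyperplane at distance greater than $b$ from the origin. Then it vanishes outside the ball of radius $b$.

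For each unit $v$, the restriction of $\Lambda$ to ridge maps along $v$ has a representer $\tilde q_v\in L^2(P_v)$ of norm at most one. Thus $\|T_a(v)\|\le G_0^a$.

By polarization, the symmetric multilinear form of each coordinate of $T_a$ has norm at most $a^aG_0^a/a!\le(eG_0)^a$. For complex $t$, each coordinate of $T_a(t)$ is therefore at most $(2eG_0\|t\|)^a$ in modulus. It follows that $\Phi=\sum_{a\ge0}\mathrm i^aT_a/a!$ is entire of exponential type. On real arguments,

$$\Phi(\tau v)=\mathbb E_P\big[e^{\mathrm i\tau\langle v,g\rangle}\tilde q_v(\langle v,g\rangle)\big],$$

so $\Phi$ is bounded on $\mathbb R^d$.

Let $u$ be independent of $g$, with a smooth symmetric density $\varphi$ supported in a ball of radius $\delta<\min\{\varepsilon/2,G-G_0\}$. Let $P_0$ be the law of $g+u$, and let $\lambda$ be the inverse transform of $\Phi\hat\varphi$. This product is of exponential type and decreases rapidly on $\mathbb R^d$. Hence $\lambda$ is continuous and compactly supported.

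Comparing Fourier transforms shows that (iii) holds with

$$q_v(y)=\mathbb E\big[\tilde q_v(\langle v,g\rangle)\mid\langle v,g+u\rangle=y\big],$$

whose norm is at most one. Property (ii) follows as in Case 1, using $\mathbb Eu=0$. Every projection of $\lambda$ is supported in $[-G_0-\delta,G_0+\delta]$. By the support theorem, $\lambda$ vanishes outside the ball of radius $G_0+\delta$. Taking $P_1$ uniform on this ball proves (i). □

## C Analysis of Algorithm 1

In this appendix, the degree $k$ is finite and $2k\le p$. Primes denote the parameters of the problem being solved, and unprimed symbols denote the center. Constants depend only on $d,k,p,\mu,L$, the choice of loss, and a bound on the $L^p$ norm of the noise. They are therefore uniform over $\mathcal N_\varepsilon$ for $\varepsilon\le1$.

### C.1 Proof of Theorem 3.1

*Proof.* Expanding Eq. (5) in the coefficients of the rule gives, for bounded arguments,

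$$|R(\pi;A,\mathsf m)-R(\pi;A',\mathsf m')|\le C|\pi|^2\big(\|A-A'\|+\|\mathsf m-\mathsf m'\|\big). \tag{8}$$

On $\mathcal N_\varepsilon$, the last factor tends to zero uniformly as $\varepsilon\downarrow0$.

Let $\mathcal E$ be the event in Lemma C.1. The loss is bounded, so $\mathcal E^c$ contributes $O(1/n)$ to $n\mathbb E\ell$. On $\mathcal E$, Lemma C.2 reduces the problem to bounding $R(\pi;A',P')$.

*(a)* A fixed rule satisfies $|\pi_0|^2\le d^2+\log n$ for large $n$. Lemma C.2 and Eq. (8) give the claim. If $p=\infty$, apply them with the finite degree of $\pi_0$.

*(b)* Suppose $2k<p<\infty$. The quantity $\Delta_n$ in Lemma C.1 satisfies $\Delta_n^{2k}\le Cb_n^{2k-p}$. On $\mathcal E$, Eq. (8) shows that all estimated risks over $\Pi_{n,k}$ have error

$$O\big((n^{-1/5}+\Delta_n)\log n\big)=o(1).$$

Consequently,

$$n\mathbb E\ell(\hat x_n)\le\min_{\pi\in\Pi_{n,k}}R(\pi;A',P')+\delta_{k,n},\qquad \delta_{k,n}\to0. \tag{9}$$

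Each fixed $\pi_i$ of degree $k$ eventually belongs to $\Pi_{n,k}$. Thus $\mathcal R\le R(\pi_i;A,P)$, and density gives $\mathcal R\le V_k$.

If $p=\infty$, then $\Delta_n=0$ for large $n$. Eq. (9) holds for each fixed $k$, uniformly over all problems satisfying Assumption 2.1. Choose $k_n\to\infty$ slowly enough that $\delta_{k_n,n}\to0$. Every $\pi_i$ is eventually a candidate, so $\mathcal R\le V_\infty$.

*(c)* The moment matrices of the projections of $P$ are positive definite and continuous in the direction. By compactness of the sphere, there is $c>0$ such that

$$R(\pi;A,P)\ge c|\pi|^2\qquad\text{for all degree-}k\text{ rules}.$$

Coupling $P'$ with $P$ gives $\Delta_n\le\varepsilon+o(1)$ and $\|\mathsf m'-\mathsf m\|\le C\varepsilon$, uniformly over $\mathcal N_\varepsilon$. By Eq. (8), on $\mathcal E$ both the estimated and the true risk of every rule are within a factor $1\pm O(\varepsilon+o(1))$ of $R(\pi;A,P)$. Comparing the selected rule with a fixed $\pi_i$ of degree $k$ again gives $\mathcal R\le R(\pi_i;A,P)$. Taking the infimum over $i$ completes the proof. □

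### C.2 Supporting Lemmas

Write $g'=\nabla F(x^*;\xi)$ for the noise of the problem being solved. Integrating the gradient along the query segment and using Assumption 2.1(a) gives

$$\|D(x,v)-\langle v,\nabla F(x;\xi)\rangle\|_{L^p}\le\frac Ln,\qquad \|D(x,v)-\langle v,g'\rangle\|_{L^p}\le\frac Ln+L\|x-x^*\|. \tag{10}$$

For $1\le a\le2k$, Hölder's inequality gives

$$\|Y^a-\tilde Y^a\|_{L^{2k/a}}\le a\,\|Y-\tilde Y\|_{L^{2k}}\max\{\|Y\|_{L^{2k}},\|\tilde Y\|_{L^{2k}}\}^{a-1}. \tag{11}$$

**Lemma C.1.** *Steps 1–3 use $O(n^{4/5}\log^2n)$ rounds. On an event $\mathcal E$ of probability $1-O(n^{-2})$,*

$$\|\bar x-x^*\|\le Cn^{-2/5},\qquad\|\hat H-H'\|\le Cn^{-1/5},\qquad\|\hat{\mathsf m}-\mathsf m'\|\le C(n^{-1/5}+\Delta_n),$$

*where $\Delta_n=\|(\|g'\|-b_n)_+\|_{L^{2k}}$.*

*Proof.* The round count follows from the description. By Eq. (10), $D(x)$ has bias $O(1/n)$ and a bounded second moment. Strong convexity shows that $r_t=\mathbb E\|x_t-x^*\|^2$ satisfies

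$$r_{t+1}\le(1-2/t)r_t+C/t^2\qquad(t\le n).$$

Induction gives $r_t=O(1/t)$. Before boosting, the final iterate and the gradient averages thus have mean squared error $O(n^{-4/5})$.

By Chebyshev's inequality, each coordinate has error at most $Cn^{-2/5}$ with probability at least $3/4$. By Hoeffding's inequality, its boosted version exceeds this error with probability at most $e^{-(\log^2n)/8}=O(n^{-2})$. This proves the first bound.

The difference quotients in Step 2 have statistical error $O(n^{-2/5}/n^{-1/5})$. Their approximation error is $O(n^{-1/5})$, since the Hessian is Lipschitz. Symmetrizing and raising eigenvalues is the Frobenius projection onto a convex set containing $H'$. This proves the second bound.

In Step 3, powers of order at most $2k$ of the clipped values are bounded by $n^{1/10}$. Each empirical moment is within $n^{-1/5}$ of its conditional mean, except with probability $2e^{-n^{1/5}/2}$. By Eq. (10), a clipped value is within $Cn^{-2/5}+\Delta_n$ of $\langle u,g'\rangle$ in $L^{2k}$. Eq. (11) then bounds the bias of its moments. This proves the third bound. □

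**Lemma C.2.** *Condition on the data from Steps 1–3. Suppose that the first two bounds of Lemma C.1 hold, and that Step 4 uses a degree-$k$ rule with $|\pi|^2\le d^2+\log n$. For large $n$, the conditional risk satisfies*

$$n\,\mathbb E\ell(\hat x_n)\le R(\pi;A',P')+Cn^{-1/6}.$$

*Proof.* By Eq. (4), the variable $\psi_j(\langle v_j,\nabla F(\bar x;\xi)\rangle)$ has mean $\nabla f(\bar x)$. Eqs. (10) and (11) give

$$\|\mathbb EZ-\nabla f(\bar x)\|\le C|\pi|/n,\qquad\|Z-\psi_j(\langle v_j,g'\rangle)\|_{L^2}\le C|\pi|n^{-2/5}.$$

Since $\nabla f(\bar x)=H'(\bar x-x^*)+O(n^{-4/5})$, the bias is

$$\mathbb E\tilde x-x^*=\hat H^{-1}(\hat H-H')(\bar x-x^*)+O(n^{-4/5})=O(n^{-3/5}).$$

Step 4 has $n_0=n-O(n^{4/5}\log^2n)$ independent rounds. The bias–variance decomposition gives

$$\mathbb E\|W'^{1/2}(\tilde x-x^*)\|^2\le\frac{\big(\sqrt{R(\pi;A',P')}+C|\pi|n^{-1/5}\big)^2}{n_0}+Cn^{-6/5}.$$

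If $\tilde x$ is rejected, then $\|\tilde x-x^*\|\ge n^{-1/5}/2$, whereas $\|\bar x-x^*\|\le Cn^{-2/5}$. For large $n$, rejection therefore decreases the weighted error. In either case, $\|\hat x_n-x^*\|\le2n^{-1/5}$. Taylor's theorem gives, for both losses,

$$\ell(\hat x_n)\le(1+Cn^{-1/5})\,\|W'^{1/2}(\tilde x-x^*)\|^2.$$

The claim follows because $R(\pi;A',P')\le C|\pi|^2=O(\log n)$. □

## D Properties of the Efficiency Bound

### D.1 Proof of Theorem 4.1

*Proof.* Let $b_1,\ldots,b_d$ be orthonormal eigenvectors of $\Sigma$. The ridge decomposition $Az=\sum_jb_j\langle A^\top b_j,z\rangle$ has total norm $\operatorname{tr}\Sigma^{1/2}$. Lemma 2.4 gives $V_k\le V_1\le(\operatorname{tr}\Sigma^{1/2})^2$. The triangle inequality gives $V_k\ge\operatorname{tr}\Sigma$.

Let $s=(\Sigma^\dagger)^{1/2}Ag$, where $\dagger$ denotes the pseudoinverse. Then $\mathbb Es=0$, $\mathbb Ess^\top\preceq I$, and $\mathbb E\langle s,Ag\rangle=\operatorname{tr}\Sigma^{1/2}$.

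A degree-$k$ ridge map equals $c_0+\sum_{a=1}^{k'}c_ar_a$ almost surely, where $k'\le k$ and the scalar polynomials $r_a$ are centered and orthonormal. Since $\|\mathbb E[sr_a]\|\le1$,

$$|\mathbb E\langle s,\phi(g)\rangle|\le\sum_{a=1}^{k'}\|c_a\|\le\sqrt k\,\|\phi\|_{L^2(P)}.$$

Thus $\Lambda(\Psi)=k^{-1/2}\mathbb E\langle s,\Psi(g)\rangle$ is a certificate, and $V_k\ge(\operatorname{tr}\Sigma^{1/2})^2/k$. Taking $k=1$ identifies $V_1$.

If $\mathbb Evv^\top=I$, the certificate for $k=1$ gives

$$\sqrt{V_1}=\mathbb E\,\Lambda\big(Av\langle v,\cdot\rangle\big)\le\mathbb E\big[\|Av\|\sqrt{v^\top Sv}\big].$$

Jensen's inequality proves the bound for all laws of directions.

Finally, $MSM=A^\top A$, so $\|Au_j\|^2=\nu_j^2u_j^\top Su_j$. The stated law has $\mathbb Evv^\top=I$ and risk

$$\sum_j\frac{\nu_j^2(u_j^\top Su_j)^2}{w_j}=(\operatorname{tr}MS)^2=V_1,$$

because $S^{1/2}A^\top AS^{1/2}$ and $\Sigma$ have the same eigenvalues. □

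### D.2 Proof of Theorem 4.2

*Proof of (a).* For $d=1$, both conditions always hold, so let $d\ge2$. Invertible linear changes of the argument preserve ridge maps, and orthogonal changes of the output preserve their norms. By whitening and the polar decomposition, we may assume that $S=I$ and that $A$ is symmetric positive definite. Then $\sqrt{V_1}=\operatorname{tr}A$.

For a unit vector $v$, put $\phi_v(z)=v\langle v,z\rangle$, which has norm one.

Suppose $V_k=V_1$, and take a certificate with $\Lambda(A)=\operatorname{tr}A$. For each unit $v$, the matrix $A-cvv^\top$ is positive semidefinite for some $c>0$. Diagonalizing it writes $A$ as a nonnegative combination of maps $\phi_u$, with total weight $\operatorname{tr}A$ and positive weight on $\phi_v$. Since every $\Lambda(\phi_u)\le1$, we obtain $\Lambda(\phi_v)=1$.

On ridge maps along $v$, the functional $\Lambda$ has a representer of norm at most one. Equality in Cauchy–Schwarz shows that this representer is $\phi_v$. By homogeneity, for all $v\in\mathbb R^d$ and all integers $0\le a\le k$,

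$$\|v\|^2\,\Lambda\big(e_j\langle v,\cdot\rangle^a\big)=v_j\,m_{a+1}(v). \tag{12}$$

The polynomials $\|v\|^2$ and $v_j$ are coprime. Hence $\|v\|^2$ divides $m_{a+1}$.

Conversely, assume the divisibility conditions. They also hold for $m_1=0$ and $m_2=\|v\|^2$. Then $v_jm_{a+1}(v)/\|v\|^2$ is a homogeneous polynomial of degree $a$. Matching coefficients in Eq. (12) defines $\Lambda$ on every monomial of $\mathcal Z_k$.

For a ridge map $\phi$ along a unit vector $v$, this functional satisfies $\Lambda(\phi)=\mathbb E\langle\phi_v(g),\phi(g)\rangle$. It is therefore a certificate, and $\Lambda(A)=\operatorname{tr}A$. Thus $V_k=V_1$. □

*Proof of (b).* Let the distinct support points be $g_1,\ldots,g_N$. If $N=1$, then $S=0$ and $V_1=0$. Assume $N\ge2$, and let $\Lambda$ be any certificate.

Call $v$ generic if the numbers $\langle v,g_i\rangle$ are distinct. For generic $v$, define

$$l_{i,v}(z)=\prod_{j\ne i}\frac{\langle v,z-g_j\rangle}{\langle v,g_i-g_j\rangle},\qquad c_i(v)=\big(\Lambda(e_a\,l_{i,v})\big)_{a\le d}.$$

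The ridge polynomial $l_{i,v}$ has degree $N-1\le k$. On the support, it is the indicator of $g_i$, so $\|c_i(v)\|\le1$.

Each coordinate of $c_i(v)$ is a homogeneous polynomial of degree $N-1$ divided by a product of $N-1$ nonzero linear forms. The ratio is bounded on a dense set. The numerator must therefore vanish on the zero set of the first linear form, and so is divisible by that form. Cancelling and repeating shows that $c_i(v)$ is a constant $c_i$.

By Lagrange interpolation, every linear ridge map $\phi$ in a generic direction satisfies $\Lambda(\phi)=\sum_i\langle c_i,\phi(g_i)\rangle$. Generic directions contain a basis, so this identity also holds for $A$. For any generic $v$,

$$\Lambda(A)=\sum_i\langle c_i,Ag_i\rangle=\Lambda\Big(\sum_iAg_i\,l_{i,v}\Big)\le\|Ag\|_{L^2(P)}=\sqrt{\operatorname{tr}\Sigma}.$$

Lemma 2.4 gives $V_k\le\operatorname{tr}\Sigma$, and the triangle inequality gives the reverse bound. □

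### D.3 Independent Coordinates

Rescale the coordinates so that $S=I$. Moments and cumulants are polynomials in one another without constant terms. The condition of Theorem 4.2(a) is thus equivalent to divisibility of $\sum_i\kappa_{a,i}v_i^a$ by $\|v\|^2$ for $3\le a\le k+1$, where $\kappa_{a,i}$ is the $a$-th cumulant of $g_i$.

Suppose this divisibility holds. Choose distinct $i,j,l$, and evaluate at $v=be_i+ce_j+\mathrm ie_l$ with $b^2+c^2=1$, where $\sum_rv_r^2=0$. It follows that $\kappa_{a,i}b^a+\kappa_{a,j}c^a$ is constant on the unit circle. The points $(1,0)$, $(0,1)$ and $(1,1)/\sqrt2$ give

$$\kappa_{a,i}=\kappa_{a,j}=2^{1-a/2}\kappa_{a,i},$$

so $\kappa_{a,i}=0$. The converse is immediate. A bounded nonconstant variable cannot have all the moments of a Gaussian, which gives $V_\infty<V_1$ for bounded noise. □

## E Limitations

Our results are asymptotic in $n$ with the dimension fixed. The sample size needed to approach $V_k$ may be large, especially at high degree, and we have not optimized the computation in Step 3. The neighborhoods constrain the Hessian and the noise law at the optimum. The lower bound therefore does not exclude gains from further knowledge, such as a parametric model for the function values. For even $p$ and degenerate noise, Theorem 2.3 gives the exact constant, but its upper bound uses a rule chosen for the center. We do not prove adaptivity in that case.
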